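# A Separation Between the Dantzig Selector and the LASSO in Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dantzig-LSTD (D-LSTD) was proposed as a convex substitute for LASSO-TD, related to it as the Dantzig selector is to the LASSO. The guarantees for both algorithms require a regularization factor $\lambda$ that dominates the noise. We ask which value functions they estimate on the rest of their regularization paths. We answer in their usual benchmark model, with $n$ samples and $p\gg n$ features, most of them Gaussian noise. With independent transitions and a realizable value function, D-LSTD is inconsistent below the sharp threshold $\lambda=\sigma\sqrt{2\ln(p/n)/n}$, where $\sigma^2$ is the variance of the TD error. LASSO-TD has no such threshold. It has a solution for every $\lambda>0$, and all its solutions are consistent whenever $\lambda\to0$, even off-policy and without the P-matrix condition. On a single trajectory, LASSO-TD converges to the TD fixed point whose eligibility trace parameter equals the number of selected features per sample. D-LSTD uses a two-sided trace instead and is again biased.

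## 1. Introduction

LSTD (Bradtke & Barto, 1996) estimates a value function by solving a linear system $\tilde A\vartheta=\tilde b$ built from $n$ transitions. With $p>n$ features the system is underdetermined, and $\ell_1$-regularization is a natural remedy. LASSO-TD (Kolter & Ng, 2009) is defined by a fixed-point equation, which is known to be well posed when $\tilde A$ is a P-matrix. To avoid this condition, Geist, Scherrer, Lazaric & Ghavamzadeh (2012) introduced D-LSTD, a linear program for which every LASSO-TD solution is feasible. They argued that the two algorithms differ in the same way as the Dantzig selector and the LASSO do in regression.

The analyses of both algorithms take $\lambda$ above the noise level. That level is unknown, and in practice $\lambda$ is scanned over several orders of magnitude. In sparse regression with many Gaussian features, even $\lambda\to0$ is asymptotically harmless: both estimators tend to basis pursuit, which is consistent (Wang et al., 2022). Temporal difference learning, however, has several possible targets, such as the TD fixed point, the residual minimizer and the Monte Carlo solution. Fitting noise could therefore change the target itself. This paper asks *which value function each algorithm estimates at each point of its regularization path*.

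We answer this question in the model of the corrupted chain benchmark (Sec. 2). Theorem 2 gives the limit of the D-LSTD path, and Corollary 5 shows that it leaves the true value function at an explicit threshold. Theorem 3 shows that, with independent transitions, LASSO-TD stays at the TD fixed point however small $\lambda$ is. Theorem 4 and Prop. 6 show that, on a trajectory, LASSO-TD with $k$ active features estimates the TD($k/n$) fixed point. The analogy with regression thus fails, and it is the convex relaxation that loses consistency. Sec. 5 works out two examples.

## 2. Setting and Related Work

We consider a finite Markov reward process (MRP) with transition matrix $P$, reward $r(s)$, discount factor $\gamma\in[0,1)$ and value function $V$. A state has $d$ relevant features $x(s)\in\mathbb R^d$. As in the corrupted chain (Kolter & Ng, 2009; Geist et al., 2012), each observation of a state comes with $q$ fresh $\mathcal N(0,1)$ features, so $p=d+q$. We split the parameter as $\vartheta=(\theta,w)\in\mathbb R^d\times\mathbb R^q$. Its squared prediction error under a distribution $\mu$ is $\|x^\top\theta-V\|_\mu^2+\|w\|_2^2$.

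### 2.1. The Two Algorithms

Let $\tilde R\in\mathbb R^n$ be the observed rewards. Let $\tilde\Phi=[X,Z]$ and $\tilde\Phi'=[X',Z']$ be the current and next feature matrices, with relevant blocks $X,X'$ and noise blocks $Z,Z'$. We study two designs.

- **Independent design** (as in Geist et al., 2012). The transitions are i.i.d., with initial states drawn from an arbitrary distribution $\mu$. The matrices $Z$ and $Z'$ are independent.
- **Trajectory design** (as in Ghavamzadeh et al., 2011). The states form a stationary path of an irreducible chain with stationary distribution $\mu$. Here $\tilde\Phi'=U\tilde\Phi$, where $(Uy)_i=y_{i+1}$ for $i<n$ and $(Uy)_n=0$.

Write $\Delta X=X-\gamma X'$, $\Delta Z=Z-\gamma Z'$ and $\tilde\delta(\theta)=\tilde R-\Delta X\theta$. The residual of $\vartheta$ is $e=\tilde\delta(\theta)-\Delta Zw$, so that $\tilde b-\tilde A\vartheta=\tilde\Phi^\top e/n$. The algorithms are

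$$\text{D-LSTD:}\quad \min\|\vartheta\|_1\ \text{ subject to }\ \|\tilde\Phi^\top e/n\|_\infty\le\lambda,$$

$$\text{LASSO-TD:}\quad \text{find }\vartheta\text{ such that }\ \tilde\Phi^\top e/n\in\lambda\,\partial\|\vartheta\|_1 .$$

For model-based quantities, let $(s_0,s_1)$ be a transition with $s_0\sim\mu$. In the trajectory design we extend it to a two-sided stationary path. Let $x_k=x(s_k)$ and $\delta_k(\theta)=r(s_k)+\gamma x_{k+1}^\top\theta-x_k^\top\theta$, and define

$$M=\mathbb E[x_0x_0^\top],\qquad A=\mathbb E[x_0(x_0-\gamma x_1)^\top],\qquad b=\mathbb E[x_0r(s_0)].$$

We assume that $M$ and $A$ are invertible. The TD fixed point is $\theta^*=A^{-1}b$, and we assume $\sigma^2=\mathbb E[\delta_0(\theta^*)^2]>0$.

The MRP, $\mu$ and $x$ are fixed, while

$$n\to\infty,\qquad q/n\to\infty,\qquad \tau:=\sqrt{\frac{2\ln(q/n)}{n}}\to0 .$$

An algorithm *converges to* $\theta_\infty$ if $\|\theta-\theta_\infty\|_2+\|w\|_2\to0$ in probability, uniformly over its solutions.

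### 2.2. Related Work

Geist et al. (2012) bound the model-based residual of D-LSTD for an oracle $\lambda$ that makes the true parameter feasible. Pires & Szepesvári (2012) give residual bounds for related penalized estimators. Ghavamzadeh et al. (2011) bound the in-sample error of on-policy LASSO-TD, and Hao et al. (2021) analyze an off-policy LASSO fitted iteration for sparse transition kernels. All these results regularize above the noise level, as does the LASSO–Dantzig equivalence of Bickel et al. (2009). We know of no previous consistency result for off-policy LASSO-TD when $A$ is merely invertible.

Below the noise level, the closest work concerns regression. Wang et al. (2022) show that basis pursuit has squared error about $\sigma^2/\ln(p/n)$. Zhou et al. (2021) give conditions under which the risk is flat along the under-regularized part of a path. In reinforcement learning, Xiao et al. (2022) show that overparameterized TD and residual minimization select different interpolants, and Brellmann et al. (2024) compute the asymptotic error of $\ell_2$-regularized LSTD with random features. The linear estimators in these two papers have closed forms, which the $\ell_1$ estimators lack. Tab. 1 summarizes the limits we obtain.

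| | Independent design | Trajectory design |
|---|---|---|
| LASSO-TD | TD(0) fixed point | TD($\beta$) fixed point, $\beta=\lim\lVert\vartheta\rVert_0/n$ |
| D-LSTD | hybrid of TD and residual minimization | fixed point of a two-sided trace |

*Table 1. Limits for $\lambda=t\tau$ with $0<t<\sigma$. For fixed $t\ge\sigma$, all four limits are $\theta^*$.*

## 3. The Regularization Paths

On $\mathbb R^n$ we use the normalized inner product $\langle y,y'\rangle=y^\top y'/n$ and its norm $\|\cdot\|$. The orthogonal projection onto the columns of $X$ is $\Pi$. The letter $C$ denotes constants independent of $n$ and $q$.

The proofs condition on $(X,X',\tilde R)$. By the ergodic theorem, inner products of their columns converge almost surely to the corresponding expectations. In the trajectory design this remains true after applying a polynomial in $U$ and $U^\top$, or a uniform limit of such polynomials. We fix a realization for which these limits hold.

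### 3.1. What Noise Features Can Fit

The noise features can reproduce any vector $v$ at an $\ell_1$ cost of about $\|v\|/\tau$. Part (a) below is a sharp form of this classical fact (see Wojtaszczyk, 2010), and part (c) is a variant of the optimistic-rate inequality of Zhou et al. (2021). Part (b) is specific to our problem: the current and next features must share a single budget $\tau\|w\|_1$.

**Lemma 1.** *Let $Z,Z'$ be independent standard Gaussian $n\times q$ matrices. Let $Q$ be the orthogonal projection onto a deterministic subspace $\mathcal E\subset\mathbb R^n$ of bounded dimension. There is a sequence $\epsilon\to0$ such that the following hold with probability tending to one.*

*(a) For all $e$, $\|Z^\top e/n\|_\infty\ge(1-\epsilon)\tau\|e\|$. Every $v$ equals $Zw$ for some $w$ with $(1-\epsilon)\tau\|w\|_1\le\|v\|$.*

*(b) For all $w$, there are orthonormal vectors $g,g'\perp\mathcal E$ with*

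$$\Big(\big\|Zw-\|w\|_2\,g\big\|^2+\big\|Z'w-\|w\|_2\,g'\big\|^2\Big)^{1/2}\le(1+\epsilon)\tau\|w\|_1+\epsilon\|w\|_2 .$$

*(c) For all $w$, writing $v=Zw$,*

$$\Big(\|Qv\|^2+\big(\|w\|_2-\|v-Qv\|\big)^2\Big)^{1/2}\le(1+\epsilon)\tau\|w\|_1+\epsilon\|v-Qv\| .$$

*(d) For all $y\in\mathcal E$, there is $h\perp\mathcal E$ with $\|h\|\le\epsilon\|y\|$ and $\|Z^\top(y+h)/n\|_\infty\le(1+\epsilon)\tau\|y\|$.*

*Proof.* We use Gaussian concentration and the comparison inequalities of Slepian and Gordon (1985), in the following form. Let $\Gamma$ be a standard Gaussian matrix and $\xi,\xi'$ standard Gaussian vectors. Let $K_1,K_2$ be compact subsets of Euclidean unit spheres, and let $\psi$ be continuous. With "opt" denoting either max or min,

$$\mathbb E\max_{w\in K_2}\Big\{\operatorname*{opt}_{u\in K_1}u^\top\Gamma w+\psi(w)\Big\}\le\mathbb E\operatorname*{opt}_{u\in K_1}u^\top\xi'+\mathbb E\max_{w\in K_2}\{\xi^\top w+\psi(w)\}.\tag{1}$$

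Put $\kappa=\sqrt n\,\tau=\sqrt{2\ln(q/n)}$, which tends to infinity.

(a) Let $K_1\subset\mathbb R^q$ consist of the vectors with exactly $n$ nonzero entries, each equal to $\pm n^{-1/2}$. Choosing one coordinate in each of $n$ blocks of size $\lfloor q/n\rfloor$ gives $\mathbb E\max_{K_1}u^\top\xi'\ge(1-o(1))\kappa\sqrt n$. Eq. 1 with $\Gamma=Z^\top$, opt $=\min$ and $\psi=0$ then yields

$$\mathbb E\min_{\|e\|_2=1}\max_{u\in K_1}u^\top Z^\top e\ge(1-o(1))\kappa\sqrt n-\sqrt n .$$

The min-max is 1-Lipschitz in $Z$, and the inner maximum is at most $\sqrt n\|Z^\top e\|_\infty$. This proves the first claim. The second follows by linear programming duality.

(b) By homogeneity, take $\|w\|_2=1$. For an orthonormal basis $(o_1,o_2)$ of $\mathbb R^2$, let $\Gamma_i=(I-Q)(o_{i1}Z+o_{i2}Z')$. Let $\pi$ collect this basis, two vectors $y,y'\in\mathcal E$ and two scalars $a_1,a_2$, with $\|y\|^2+\|y'\|^2+a_1^2+a_2^2=1$. Define

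$$\Xi_\pi(w)=\langle y,Zw\rangle+\langle y',Z'w\rangle+\sum_{i=1,2}a_i(\|\Gamma_iw\|-1),\qquad \Xi(w)=\max_\pi\Xi_\pi(w).$$

Take a singular value decomposition $(I-Q)[Zw,Z'w]=\sum_i\varsigma_ig_io_i^\top$ with $g_1,g_2$ orthonormal in $\mathcal E^\perp$, and set $[g,g']=\sum_ig_io_i^\top$. The square of the left side of (b) is then $\|QZw\|^2+\|QZ'w\|^2+\sum_i(\varsigma_i-1)^2$, which is at most $\Xi(w)^2$.

For fixed $\pi$, the maps $\Gamma_1,\Gamma_2$ are independent standard Gaussian maps into $\mathcal E^\perp$, and they are independent of $(QZ,QZ')$. Apply Eq. 1 to each in turn, conditionally on the other variables, choosing opt according to the sign of $a_i$. The resulting linear terms are independent and their variances add up to $1/n$. Therefore

$$\mathbb E\max_{\|w\|_2=1}\{\Xi_\pi(w)-\tau\|w\|_1\}\le o(1)+n^{-1/2}\,\mathbb E\max_{\|w\|_2=1}\{\xi^\top w-\kappa\|w\|_1\}.$$

The last maximum is at most $(\sum_j(|\xi_j|-\kappa)_+^2)^{1/2}$, and $\mathbb E(|\xi_j|-\kappa)_+^2\le2n/(q\kappa^3)$. So the right side tends to zero. The maximum on the left is $Cn^{-1/2}$-Lipschitz in $(Z,Z')$, so it concentrates.

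For fixed $\eta>0$, the set of all $\pi$ has an $\eta$-net of bounded size. Moving $\pi$ by $\eta$ changes $\Xi_\pi(w)$ by at most $C\eta(1+\Xi(w))$. Hence, with probability tending to one, $\Xi(w)\le\tau\|w\|_1+C\eta(1+\Xi(w))$ for all unit $w$. Letting $\eta\to0$ slowly proves (b).

(c) The left side $\ell$ of (c) is at most that of (b), and $\|w\|_2\le\ell+\|v-Qv\|$. Substitute this in (b) and enlarge $\epsilon$.

(d) Minimize over the vectors $h$ allowed in the statement. By the minimax theorem and (c),

$$\min_h\max_{\|w\|_1\le1}\langle y+h,Zw\rangle=\max_{\|w\|_1\le1}\big\{\langle y,Zw\rangle-\epsilon\|y\|\,\|(I-Q)Zw\|\big\}\le(1+\epsilon)\tau\|y\|.\qquad\square$$

From now on we work on the event of the lemma. When only one matrix is involved, $Z'$ in the lemma is an auxiliary independent copy.

### 3.2. An Asymptotic Analysis of D-LSTD

Let $\Lambda=\sqrt{1+\gamma^2}\,I$ in the independent design and $\Lambda=I-\gamma U$ in the trajectory design. In both cases $\Delta Z=\Lambda Z^\circ$ for a standard Gaussian matrix $Z^\circ$. We use the same symbols for operators on square-integrable functions of the transition or of the path, where $U$ is the unitary time shift. For $t>0$, consider the following program over $\theta\in\mathbb R^d$ and random variables $v,e$:

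$$\min\ \mathbb E[v^2]\quad\text{subject to}\quad\delta_0(\theta)=e+\Lambda v,\quad\mathbb E[x_0e]=0,\quad\mathbb E[e^2]\le t^2.\tag{2}$$

The variable $v$ determines $\theta$ through $A\theta=b-\mathbb E[x_0\Lambda v]$, and hence it determines $e$. The feasible $v$ form a nonempty closed convex set, so the solution is unique. Call its first component $\theta_D(t)$. For $t\ge\sigma$, the point $v=0$ is feasible and $\theta_D(t)=\theta^*$.

**Theorem 2.** *In both designs and for every fixed $t>0$, D-LSTD with $\lambda=t\tau$ converges to $\theta_D(t)$.*

*Proof.* **A reference point.** Suppose $t<\sigma$. Then $e=0$ is feasible in Eq. 2 and $v=0$ is not, so the last constraint has a multiplier $c>0$. The solution therefore has $\mathbb E[e^2]=t^2$ and minimizes $\mathbb E[v^2]+c\,\mathbb E[e^2]$ under the two linear constraints.

Let $W=(I+c\Lambda\Lambda^*)^{-1}$ and $y_k=\delta_k(\theta)+x_k^\top a$. Consider the linear system in $(\theta,a)\in\mathbb R^{2d}$

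$$\mathbb E[x_0\,Wy_0]=Ma,\qquad\mathbb E[(x_0-\gamma x_1)\,Wy_0]=0.\tag{3}$$

Given a solution, $v=c\Lambda^*Wy_0$ and $e=Wy_0-x_0^\top a$ satisfy both linear constraints. Moreover, any triple $(\theta',v',e')$ that satisfies the first constraint obeys

$$\mathbb E[v(v'-v)]+c\,\mathbb E[e(e'-e)]=-c\,a^\top\mathbb E[x_0e'].\tag{4}$$

Thus $(\theta,v,e)$ is the penalized minimizer. With zero rewards this minimizer is zero, which forces $\theta=a=0$. So Eq. 3 is nonsingular, and its solution has $\theta=\theta_D(t)$.

The sample version of Eq. 3 has converging coefficients, because $W$ is a uniform limit of polynomials in $\Lambda\Lambda^\top$. Its solution gives bounded $(\bar\theta,\bar a,\bar v,\bar e)$ with

$$\tilde\delta(\bar\theta)=\bar e+\Lambda\bar v,\qquad X^\top\bar e=0,\qquad\bar\theta\to\theta_D(t),\qquad\|\bar e\|\to\min(t,\sigma),$$

and the sample version of Eq. 4 holds. If $t\ge\sigma$, the same properties hold with $c=0$, $\bar a=0$, $\bar v=0$, and $\bar\theta$ the LSTD estimate on the relevant features.

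Apply Lemma 1 to $Z$ and to $Z^\circ$, and to the pair $(Z,Z')$ in the independent design. Take $\mathcal E$ spanned by the columns of $X$, $X'$, $\tilde R$, $\Lambda^\top X$, $\Lambda^{-1}\Delta X$, $\Lambda^{-1}\tilde R$, $\bar v$ and $\bar e$.

**A feasible point.** Applying (d) to $\bar e$ and rescaling by $1-o(1)$ gives $e_1$ with $X^\top e_1=0$, $\|Z^\top e_1/n\|_\infty\le\lambda$ and $\|e_1-\bar e\|\to0$. By (a), there is $w_1$ with $Z^\circ w_1=\bar v+\Lambda^{-1}(\bar e-e_1)$ and $\tau\|w_1\|_1\le\|\bar v\|+o(1)$. The point $(\bar\theta,w_1)$ has residual $e_1$, so it is feasible. Since $\tau\|\bar\theta\|_1\to0$, every D-LSTD solution $(\theta,w)$ satisfies

$$\tau\|w\|_1\le\|\bar v\|+o(1).$$

**The relevant coefficients.** Let $e$ be the residual of this solution and $v=Z^\circ w$, so that $\tilde\delta(\theta)=e+\Lambda v$. Feasibility and (a) give $\|\Pi e\|\to0$ and $\|e\|\le t+o(1)$. Hence $v-Qv=-(I-Q)\Lambda^{-1}e$ is bounded, and (c) gives

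$$\|Qv\|^2+(\|w\|_2-\|v-Qv\|)^2\le\|\bar v\|^2+o(1).\tag{5}$$

By Eq. 4, $\langle\bar v,v-\bar v\rangle+c\langle\bar e,e-\bar e\rangle\to0$. Expanding the squares,

$$\|Qv-\bar v\|^2+c\|e-\bar e\|^2=\|Qv\|^2-\|\bar v\|^2+c(\|e\|^2-\|\bar e\|^2)+o(1)\le o(1).$$

We also have $X^\top\Delta X(\theta-\bar\theta)=-X^\top e-X^\top\Lambda(Qv-\bar v)$, and $X^\top\Delta X/n\to A$. It follows that $\theta-\bar\theta\to0$.

**The noise coefficients.** Eq. 5 now shows that $\|w\|_2-\|v-Qv\|\to0$. In particular, $\|w\|_2$ is bounded. If $c>0$, then $\|e-\bar e\|\to0$, so $\|v-\bar v\|\to0$ and $\|w\|_2\to0$.

If $c=0$, then $\tau\|w\|_1\to0$. By (b), $\|QZw\|\to0$ and $\|Zw\|=\|w\|_2+o(1)$. In both designs $\|Z'w\|\le\|w\|_2+o(1)$. Therefore

$$(1-\gamma)\|w\|_2^2-o(1)\le\langle Zw,\Delta Zw\rangle=\langle Zw,\tilde\delta(\theta)-e\rangle\le o(1)+\lambda\|w\|_1\to0.\qquad\square$$

The proof shows where a bias can come from. Below the threshold, the noise features must absorb part of the TD error, at a cost of order $1/\tau$ that dwarfs $\|\theta\|_1$. D-LSTD then chooses the relevant coefficients so as to make the TD error cheap to absorb. They no longer solve $A\theta=b$, even though the empirical equations hold up to $\lambda\to0$.

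### 3.3. Comparison to LASSO-TD

In the independent design the LASSO-TD equation is not monotone. The matrix $\tilde A$ has rank at most $n<p$, so it is never a P-matrix, and there may be many solutions. The next theorem controls all of them, on the entire path.

**Theorem 3.** *Consider the independent design. There is a constant $C$ such that, for every $\varepsilon_0>0$, the following holds with probability tending to one. For all $\lambda>0$ simultaneously, LASSO-TD has a solution, and every solution satisfies*

$$\|\theta-\theta^*\|_2+\|w\|_2\le C\lambda+\varepsilon_0 .$$

*Proof.* Let $\mathcal E$ be spanned by the columns of $X$, $X'$ and $\tilde R$. Since $M$ and $A$ are invertible, for all $y$ and $\theta$,

$$\|\Pi y\|\le C\|X^\top y/n\|_\infty,\qquad\|\theta-\theta^*\|_2\le C\|\Pi\tilde\delta(\theta)\|+o(1).\tag{6}$$

We prove the stated bound, together with $\tau\|w\|_1\le C(1+\lambda)$, under the weaker condition

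$$\|X^\top e/n\|_\infty\le\lambda,\qquad Z^\top e/n\in\lambda'\partial\|w\|_1\ \text{ for some }\lambda'\ge\lambda.\tag{7}$$

All $o(\cdot)$ terms below are uniform in $\lambda$, $\lambda'$ and $(\theta,w)$. If $w=0$, Eq. 6 suffices. Otherwise $e\ne0$, and we put

$$u=e/\|e\|,\qquad B=\tau\|w\|_1,\qquad\omega=\|w\|_2,\qquad m=B+\omega+\|e\|.$$

**The fitted noise is parallel to the residual.** With $g,g'$ from Lemma 1(b), define $h,h'$ and $\eta\ge0$ by

$$Zw=\omega g+Bu+h,\qquad Z'w=\omega g'+h',\qquad\eta^2=\|h\|^2+\|h'\|^2 .$$

The lemma gives $\|Bu+h\|^2+\|h'\|^2\le(B+\epsilon m)^2$, hence

$$\eta^2+2B\langle u,h\rangle\le3\epsilon m^2.\tag{8}$$

By Eq. 7, $\langle Zw,e\rangle=\lambda'\|w\|_1$ and $\lambda'=\|Z^\top e/n\|_\infty$. Lemma 1(a) then gives $\langle Zw,u\rangle\ge(1-\epsilon)B$, that is,

$$\omega\langle g,u\rangle+\langle u,h\rangle\ge-\epsilon B.\tag{9}$$

Now take the inner product of $e=\tilde\delta(\theta)-Zw+\gamma Z'w$ with $g$, which is orthogonal to $\tilde\delta(\theta)$ and to $g'$:

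$$(B+\|e\|)\langle g,u\rangle=-\omega-\langle g,h-\gamma h'\rangle\le\sqrt{1+\gamma^2}\,\eta-\omega.\tag{10}$$

Combining Eqs. 8, 9 and 10,

$$\eta^2-5\epsilon m^2\le2B\omega\langle g,u\rangle\le2\omega\big(\sqrt{1+\gamma^2}\,\eta-\omega\big)_+\le\frac{1+\gamma^2}{2}\,\eta^2 .$$

Since $\gamma<1$, this proves $\eta=o(m)$. Multiplying Eq. 10 by $\omega$ and using Eq. 9 gives $\omega^2\le\sqrt2\,m\eta+m(\eta+\epsilon m)$, so $\omega=o(m)$ as well. Consequently, in norm,

$$Zw=Bu+o(m),\qquad Z'w=o(m),\qquad\tilde\delta(\theta)=(B+\|e\|)u+o(m).\tag{11}$$

**The error bound.** By Eq. 6, $\|\Pi e\|\le C\lambda$, and

$$B\|\Pi u\|\le CB\lambda'/\|e\|=C\tau\langle Zw,u\rangle=o(m).$$

Eqs. 6 and 11 give $\|\theta-\theta^*\|_2\le C\lambda+o(1+m)$. Eq. 11 also gives $m\le\|\tilde\delta(\theta)\|+o(m)\le C(1+\lambda)+o(m)$. Thus $m\le C(1+\lambda)$, and both bounds follow.

**Existence.** Fix $K>C(1+\lambda)/\tau$. For $\zeta\in[-1,1]^d$ and $\|w\|_1\le K$, let $\theta$ be the unique solution of $X^\top e/n=\lambda\zeta$. Consider the continuous map

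$$(\zeta,w)\mapsto\Big(\operatorname{proj}_{[-1,1]^d}(\zeta+\theta),\ \ \operatorname*{argmin}_{\|y\|_1\le K}\ \tfrac12\|y-w-Z^\top e/n\|_2^2+\lambda\|y\|_1\Big).$$

It has a fixed point by Brouwer's theorem. At this point $\zeta\in\partial\|\theta\|_1$ and Eq. 7 holds, with $\lambda'=\lambda$ unless $\|w\|_1=K$. The bound on $\tau\|w\|_1$ excludes that case, so $(\theta,w)$ solves LASSO-TD. $\square$

On a trajectory, noise fitted at time $i+1$ changes the target at time $i$, and the limit of LASSO-TD moves too. For $\beta\in[0,1]$, the TD($\beta$) fixed point $\theta_\beta$ is defined by

$$\mathbb E[x_0z_\beta]=0,\qquad z_\beta=\sum_{k\ge0}(\gamma\beta)^k\delta_k(\theta_\beta).$$

This linear system is nonsingular (Tsitsiklis & Van Roy, 1997) and continuous in $\beta$. Also $z_\beta\ne0$, since otherwise $\delta_0(\theta_\beta)=0$, which would give $\theta_\beta=\theta^*$ and $\sigma=0$.

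Set $\beta(t)=0$ for $t\ge\sigma$. For $0<t<\sigma$, let $\beta(t)\in(0,1)$ be a root of

$$(1-\beta)\,\mathbb E[z_\beta^2]^{1/2}=t .$$

A root exists by continuity, and Prop. 6 will show that it is unique.

**Theorem 4.** *In the trajectory design and for every fixed $t>0$, LASSO-TD with $\lambda=t\tau$ converges to $\theta_{\beta(t)}$.*

*Proof.* Let $J(z)$ be the vector of LASSO fitted values for the response $z$ and the design $\tilde\Phi$. This proximal map is nonexpansive and $J(0)=0$. The fit $f=\tilde\Phi\vartheta$ solves $f=J(\tilde R+\gamma Uf)$, so it exists, is unique and is bounded (Ghavamzadeh et al., 2011). The residual $e=\tilde R-\Lambda f$ and the quantity $\langle f,e\rangle=\lambda\|\vartheta\|_1$ are then bounded too.

Write $\beta=\beta(t)$. Choose $\bar\theta$ so that $\bar z=(I-\gamma\beta U)^{-1}\tilde\delta(\bar\theta)$ is orthogonal to $X$. Then $\bar\theta\to\theta_\beta$ and $\|\bar z\|^2\to\mathbb E[z_\beta^2]$. Put

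$$\bar v=\beta\bar z,\qquad\bar e=(1-\beta)\bar z,\qquad\bar f=X\bar\theta+\bar v .$$

Direct substitution gives $\bar e=\tilde R-\Lambda\bar f$. The choice of $\beta$ gives $\|\bar e\|\le t+o(1)$ and $\langle\bar f,\bar e\rangle=t\|\bar v\|+o(1)$.

Let $\mathcal E$ be spanned by $X$ and $\bar z$, and let $v=Zw$. The vector $v-Qv=f-Qf$ is bounded. Lemma 1(c) and (a) give, respectively,

$$\langle f,\bar e\rangle=\langle Qv,\bar e\rangle\le t\tau\|w\|_1+o(1)\le\langle f,e\rangle+o(1),$$

$$\langle\bar f,e\rangle\le\lambda\|\bar\theta\|_1+\|\bar v\|\,\|e\|\le\langle\bar f,\bar e\rangle+o(1).$$

Adding these inequalities,

$$(1-\gamma)\|f-\bar f\|^2\le\langle f-\bar f,\Lambda(f-\bar f)\rangle=\langle f-\bar f,\bar e-e\rangle\le o(1).$$

Hence $\tau\|w\|_1\le\langle f,e\rangle/t=\|\bar v\|+o(1)$, and $v=\bar v+X(\bar\theta-\theta)+o(1)$ in norm. Since $\bar v\perp X$, a second use of (c) gives

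$$\|\bar v\|^2+\|X(\bar\theta-\theta)\|^2+\|w\|_2^2\le\|\bar v\|^2+o(1).\qquad\square$$

When $V$ lies in the span of the relevant features, all $\theta_\beta$ coincide, so LASSO-TD is consistent for every $t>0$. In general $\beta(t)\to1$ as $t\to0$, and the limit tends to the $\mu$-orthogonal projection of $V$.

## 4. Discussion

We now determine when $\theta_D(t)$ differs from $\theta^*$, and show that $\beta(t)$ can be read from the output of LASSO-TD.

### 4.1. From the Limit to Consistency

In the independent design $W=(1-\alpha)I$ for some $\alpha\in(0,1)$. Eliminating $a$ from Eq. 3 shows that, for $t<\sigma$,

$$\theta_D(t)=\operatorname*{argmin}_\theta\ (1-\alpha)(A\theta-b)^\top M^{-1}(A\theta-b)+\alpha\,\mathbb E[\delta_0(\theta)^2].\tag{12}$$

Mixtures of this kind were proposed as hybrid least-squares methods by Johns et al. (2009), and they correspond to the $k$-class estimators of econometrics. As $t\to0$, Eq. 2 shows that $\theta_D(t)$ tends to $\theta_{\rm br}=\operatorname{argmin}\mathbb E[\delta_0(\theta)^2]$, the residual minimizer without double sampling.

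In the trajectory design with $\gamma>0$, let $\rho\in(0,\gamma)$ be the unique solution of $c=\rho/((\gamma-\rho)(1-\gamma\rho))$. Comparing coefficients gives

$$I+c\Lambda\Lambda^*=\frac{\gamma}{(\gamma-\rho)(1-\gamma\rho)}\,(I-\rho U)(I-\rho U^*).$$

Eq. 3 says that $\mathbb E[x_0Wy_0]=Ma$ and $\mathbb E[x_1Wy_0]=Ma/\gamma$. Forming the combinations $x_0-\rho x_1$ and $x_1-\rho x_0$ turns it into

$$(1-\gamma\rho)\sum_{k\ge0}\rho^k\,\mathbb E[x_0y_k]\;=\;Ma\;=\;(\gamma-\rho)\sum_{k\ge0}\rho^k\,\mathbb E[x_1y_{-k}].\tag{13}$$

The left side is an ordinary eligibility trace. The right side pairs features with *earlier* TD errors, and these are correlated even at the true value function.

**Corollary 5.** *Assume that $V=x^\top\theta^*$, and let $\lambda=t\tau$ with $t>0$ fixed. In both designs, LASSO-TD is consistent for every $t$, and D-LSTD is consistent for $t\ge\sigma$. The prediction error of D-LSTD has a strictly positive limit*

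*(i) in the independent design, for every $t<\sigma$;*

*(ii) in the trajectory design, for all but finitely many $t<\sigma$, provided that $\mathbb E[x_0x_1^\top]-\gamma M$ is invertible.*

*Proof.* The consistency claims follow from Theorems 2–4. Since $M$ is invertible, it remains to show that $\theta_D(t)\neq\theta^*$. The Bellman equation gives $\delta_k(\theta^*)=\gamma\,(V(s_{k+1})-PV(s_k))$. Hence $\gamma>0$ and

$$\mathbb E[V(s_1)\delta_0(\theta^*)]=\sigma^2/\gamma>0.\tag{14}$$

(i) If $\theta^*$ minimized Eq. 12, then $\mathbb E[(x_0-\gamma x_1)\delta_0(\theta^*)]=0$, and so $\mathbb E[x_1\delta_0(\theta^*)]=0$. Multiplying by $\theta^{*\top}$ contradicts Eq. 14.

(ii) Suppose that $(\theta^*,a)$ solves Eq. 13. Since $\mathbb E[x_0\delta_k(\theta^*)]=0$ for $k\ge0$, the first equality reads $H(\rho)a=0$, where

$$H(\rho)=\frac1\rho\Big((1-\gamma\rho)\sum_{k\ge0}\rho^k\,\mathbb E[x_0x_k^\top]-M\Big).$$

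The state space is finite, so $H$ is rational in $\rho$. Moreover $H(0)=\mathbb E[x_0x_1^\top]-\gamma M$ is invertible. Thus $a=0$ outside a finite set of values of $\rho$.

The second equality then gives $\sum_k\rho^k\,\mathbb E[V(s_1)\delta_{-k}(\theta^*)]=0$. This rational function is nonzero at $\rho=0$ by Eq. 14, so it has finitely many zeros. Finally, $\rho$ determines $c$, and $c$ determines $t$. $\square$

The true parameter is feasible for D-LSTD only when $\lambda\ge(1+o(1))\,\sigma\sqrt{2\ln q/n}$. If $q=n^\nu$, the threshold $\sigma\tau$ is the fraction $\sqrt{1-1/\nu}$ of this level. If $q$ grows faster than every power of $n$, the two levels are asymptotically equal. In that case, with independent transitions, underestimating $\sigma$ by any constant factor makes D-LSTD inconsistent.

Theorem 3 also gives the limit of $\ell_1$-PBR (Geist & Scherrer, 2011) in the independent design. Since $\tilde\Phi$ has rank $n$, the empirical projection is the identity, and $\ell_1$-PBR is the LASSO of $\tilde R$ on $[\Delta X,\Delta Z]$. After rescaling, this is the case $\gamma=0$ of the theorem with transitions as states. So $\ell_1$-PBR converges to $\theta_{\rm br}$ for every vanishing $\lambda>0$.

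### 4.2. From the Support to the Trace

In regression, the number of active features measures the degrees of freedom of the LASSO (Zou et al., 2007). In LASSO-TD it measures the length of the trace.

**Proposition 6.** *In the setting of Theorem 4, let $\vartheta$ be any solution whose active columns in $\tilde\Phi$ are linearly independent. Then $\|\vartheta\|_0/n\to\beta(t)$ in probability.*

As for the LASSO, such a solution always exists. The proof differentiates along random rotations, an idea from free probability (Pastur & Vasilchuk, 2000). Its concentration step plays the role of the second-order Stein formula of Bellec & Zhang (2021).

*Proof.* Let $O$ be Haar distributed, independently of $Z$, on the group of rotations of $\mathbb R^n$ that fix the columns of $X$. The design $O\tilde\Phi=[X,OZ]$ has the same law as $\tilde\Phi$, so we may study it instead. Condition on $Z$ and write $N=\gamma U$. The fit solves

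$$f=OJ(O^\top z),\qquad z=\tilde R+Nf .$$

Both $f$ and $z$ are bounded, and the contraction property gives $\|f(O)-f(O')\|\le C\|O-O'\|_F$.

**The derivative of the fit.** Fix a linearly independent support $T$ and signs $\zeta$, and let $D$ be the orthogonal projection onto the columns of $O\tilde\Phi_T$. On the set of $O$ for which some solution has this support and these signs,

$$f=Dz-n\lambda\,O\tilde\Phi_T(\tilde\Phi_T^\top\tilde\Phi_T)^{-1}\zeta .$$

This linear equation has a solution that is smooth in $O$. Two Lipschitz functions that agree on a set have the same derivative almost everywhere on it. Since there are finitely many pairs $(T,\zeta)$, almost surely the derivative of $f$ along $\exp(s\Omega)O$ is

$$\dot f[\Omega]=G(\Omega f-D\Omega z),\qquad G=(I-DN)^{-1}.$$

**A vector field.** Let $\bar u=\bar z/\|\bar z\|$, with $\bar z$ and $\mathcal E$ as in the proof of Theorem 4. For $y\perp\mathcal E$, let $\Omega_y=(y\bar u^\top-\bar uy^\top)/n$, so that $\|\Omega_y\|_F=\sqrt2\,\|y\|$. Fix $j\ge0$ and set $F(O)=\Omega_{(I-Q)N^jf(O)}$.

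This map is bounded and $C$-Lipschitz in the Frobenius norm. Its differential $dF$ is an endomorphism of the Lie algebra with range in $\{\Omega_y\}$, so it has rank at most $n$. Its trace is that of the map $y\mapsto(I-Q)N^j\dot f[\Omega_y]$ on $\mathcal E^\perp$. Discarding terms of bounded rank and norm,

$$\operatorname{tr}dF=\langle\bar u,f\rangle\operatorname{tr}(N^jG)-\langle\bar u,z\rangle\operatorname{tr}(N^jGD)+O(1).\tag{15}$$

**Its divergence is small.** The exponential is 1-Lipschitz on skew-symmetric matrices, so the map $O\mapsto\exp(sF(O))\,O$ is injective for small $|s|$. By the area formula, its Jacobian has expectation at most one. This Jacobian is $|\det(I+s\,\mathcal A\circ dF)|$, where

$$\mathcal A(\Omega)=\int_0^1\exp(-\varsigma sF)\,\Omega\,\exp(\varsigma sF)\,d\varsigma .$$

We have $\|\mathcal A-I\|_{\rm op}\le C|s|$. Together with the rank bound, this shows that the logarithm of the Jacobian is at least $s\operatorname{tr}dF-Cns^2$. Hence $\mathbb E\exp(s\operatorname{tr}dF)\le\exp(Cns^2)$. Taking $s=\pm n^{-1/2}$ shows that $\operatorname{tr}dF/n\to0$ in probability.

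**Conclusion.** Let $\chi_j=\operatorname{tr}(N^jGD)/n$. Since $G=I+GDN$ and $N$ is nilpotent, $\operatorname{tr}(N^jG)/n=\mathbf 1_{j=0}+\chi_{j+1}$. Since $z=f+e$, the proof of Theorem 4 gives $\langle\bar u,f\rangle=\beta\|\bar z\|+o(1)$ and $\langle\bar u,z\rangle=\|\bar z\|+o(1)$. The norm $\|\bar z\|$ is bounded away from zero, so Eq. 15 yields, for each fixed $j$,

$$\chi_j=\beta(\mathbf 1_{j=0}+\chi_{j+1})+o_P(1).$$

As $|\chi_j|\le\gamma^j/(1-\gamma)$, iterating gives $\chi_1\to0$, and then $\chi_0\to\beta$. Finally, $GD=D+DNGD$ implies $D(I-N)GD=D$. Taking traces gives $|T|/n=\chi_0-\chi_1\to\beta$. $\square$

## 5. Illustration

We evaluate the limits above on two MRPs with two states each.

### 5.1. A Coin-Flip Chain

The state is redrawn uniformly from $\{-1,1\}$ at each step, and $r(s)=x(s)=s$. Then $V=x$, $\theta^*=1$ and $\sigma=\gamma$. The problem is on-policy and realizable, the features are orthonormal, and the true parameter has a single nonzero entry. LASSO-TD converges to $1$ for every $t>0$ in both designs.

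**Independent Design.** Here $\delta_0(\theta)=(1-\theta)x_0+\gamma\theta x_1$, and Eq. 2 reduces to minimizing $(1-\theta)^2+(\gamma|\theta|-t)_+^2$. For $t<\gamma$,

$$\theta_D(t)=\frac{1+\gamma t}{1+\gamma^2}.$$

For $\gamma$ near one and small $t$, D-LSTD returns about half of the value function.

**Trajectory Design.** Eq. 13 reads $(1-\gamma\rho)(1-\theta+a)=a=(\gamma-\rho)\gamma\theta$. For every $t<\gamma$,

$$\theta_D(t)=\Big(1+\frac{\gamma^2\rho(\gamma-\rho)}{1-\gamma\rho}\Big)^{-1}<1 .$$

The path is correct at both ends, where it meets TD ($\rho\to0$) and Monte Carlo ($\rho\to\gamma$), and it is biased everywhere in between. As $\gamma\to1$ with $\rho$ fixed, the limit tends to $1/(1+\rho)$.

### 5.2. An Off-Policy Chain

Consider the example used by Kolter & Ng (2009) and Geist et al. (2012) to show the failure of the P-matrix condition, and add noise features to it. Both states lead to the second one, the rewards are $(0,-1)$, the feature is $(1,2)$, and $\mu$ is uniform. For $\gamma=0.9$ we have $A=-0.2$ and $\theta^*=5$.

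Although $A<0$, Theorem 3 shows that all LASSO-TD solutions converge to $5$ when $\lambda\to0$. The limit of D-LSTD moves from $5$ to $\theta_{\rm br}=-5/17$ as $t$ decreases to zero. Since $V=(-9,-10)$, the drift is an improvement here. Without realizability, the TD fixed point need not be the better target.

## 6. Conclusion

We determined the value functions estimated by D-LSTD and LASSO-TD below the noise level, when Gaussian noise features far outnumber the samples. For $\gamma=0$ the limits coincide. For $\gamma>0$ they agree down to $\lambda=\sigma\sqrt{2\ln(p/n)/n}$ and in general separate there. LASSO-TD stays within the family of TD fixed points and remains consistent in realizable problems, while D-LSTD acquires a double-sampling bias.

These results have limitations. They are asymptotic, with a fixed number of relevant features, and we give no rates. Near interpolation, convergence is only logarithmic in $p/n$ even in regression (Wang et al., 2022), so the limits should not be read as predictions for experiments with small $p/n$. The Gaussian assumption also matters, since basis pursuit can fail for other light-tailed features (Barzilai & Shamir, 2026). Finally, Theorem 3 proves that off-policy LASSO-TD solutions exist but does not provide an efficient way to find one. Whether a convex program can match its consistency along the whole path remains open.
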